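\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\boxdim}{boxdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{Learning Signal Sets from a Single Sensing Matrix:\\ A Sharp Measurement Bound for All Linear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-dimensional set of signals that is invariant under a group can often be learned from measurements $Ax$ with one fixed matrix $A \in \R^{m \times n}$, without ever seeing a signal. Tachella, Chen and Davies proved that $m > 2k + \mu + 1$ generic measurements suffice for compact cyclic groups, where $\mu$ is the largest ratio of multiplicity to dimension among the irreducible representations. They conjectured the same bound for all compact groups.

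We show that the conjecture fails, already for sparse vectors and a group with four elements, and that the correct condition is $m > 2k + \sqrt{\mu m} + 1$. This condition is sufficient for every group of invertible matrices, compact or not, and gives H\"older stable recovery from finitely many noisy samples. For every integer $\mu$ and infinitely many $k$, it is optimal up to one measurement. In particular, the smallest factor that makes the conjectured bound true is $4/3$.
\end{abstract}

\section{Introduction}

We consider unsupervised learning for linear inverse problems: Given a matrix $A \in \R^{m \times n}$, typically with $m < n$, and the measurements
\[
  y = Ax, \qquad x \in X,
\]
of an unknown signal set $X \subset \R^n$ of dimension $k$, find $X$ and reconstruct its elements. If $X$ is known, almost every $A$ with $m > 2k$ rows is injective on it \cite{SYC91}. If it is unknown, the data say nothing about the kernel of $A$, an obstruction that is familiar from blind compressed sensing \cite{GE11}.

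One remedy is to collect data with several sensing matrices \cite{BPD18,TCD22}. If there is only one, equivariant imaging \cite{CTD21} assumes instead that $X$ is invariant under a known group $G$, such as shifts or flips of an image. The number of measurements that this requires was studied by Tachella, Chen and Davies \cite{TCD23}. Let the irreducible representations in the action of $G$ have dimensions $s_i$ and multiplicities $c_i$, and put $\mu = \max_i c_i/s_i$. They show that $m \ge \mu$ is necessary for compact groups. For compact \emph{cyclic} groups, they prove that almost every $A$ identifies $X$ if
\begin{equation}
  m > 2k + \mu + 1,
  \label{eq:conjecture}
\end{equation}
and they conjecture that this holds for every compact group \cite[Theorem 9 and Conjecture 10]{TCD23}. See \cite{TD26} for a recent survey.

In this paper, we disprove the conjecture and replace \eqref{eq:conjecture} by
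\begin{equation}
  m > 2k + \sqrt{\mu m} + 1.
  \label{eq:main}
\end{equation}
We show that \eqref{eq:main} is sufficient for all subgroups of $GL_n(\R)$, so that neither compactness nor orthogonality is needed. Finite abelian groups show that it is sharp. Altogether, the worst case number of measurements is $2k + \Theta(\mu + \sqrt{\mu k})$ for all integers $k \ge 0$ and $\mu \ge 1$. As in \cite{TCD23}, dimension means box-counting dimension, and $X$ need not be smooth.

Section \ref{sec:setup} introduces the model and explains the square root in \eqref{eq:main}. Section \ref{sec:compare} compares the bound with the existing theory of equivariant imaging. The results are stated in Section \ref{sec:main} and proven in Section \ref{sec:proofs}.

\section{Problem Setup and Algorithm}
\label{sec:setup}

\paragraph{Data Model}

For a bounded set $X_0$, let $\boxdim X_0$ be its upper box-counting dimension, i.e.\ the infimum of all $k'$ such that $X_0$ can be covered by $O(\delta^{-k'})$ balls of radius $\delta$ as $\delta \to 0$.

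\begin{definition}
A set $X \subset \R^n$ has \emph{dimension at most $k$} if it is a countable union of bounded sets with $\boxdim \le k$. It is \emph{invariant} under a group $G \subset GL_n(\R)$ if $TX \subset X$ for all $T \in G$.
\end{definition}

This includes both classes of sets in \cite{TCD23}: bounded sets of box-counting dimension $k$, and cones whose intersection with the unit sphere has box-counting dimension $k-1$. The group enters our bounds through a single number.

\begin{definition}
Let $0 = V_0 \subsetneq V_1 \subsetneq \dots \subsetneq V_l = \C^n$ be a maximal chain of $G$-invariant subspaces. Sort the irreducible representations $V_j/V_{j-1}$ into isomorphism classes, with the $i$-th class of dimension $s_i$ occurring $c_i$ times. The \emph{multiplicity ratio} of $G$ is $\mu = \max_i c_i/s_i$.
\end{definition}

By the Jordan--H\"older theorem, $\mu$ does not depend on the chain. For compact groups, it is the number in \eqref{eq:conjecture}.

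\paragraph{Identification from All Measurements}

Invariance allows us to test a candidate signal $v$ against the data: If $v \in X$, then every $ATv$ is itself a possible measurement. The candidates that pass this test form the inferred set of \cite{TCD23},
\[
  \hat X := \{ v \in \R^n : \, ATv \in AX \text{ for all } T \in G \}.
\]
It depends on $X$ only through $AX$, and it is the largest invariant set with these measurements. We say that $A$ \emph{identifies} $X$ if $\hat X = X$.

\paragraph{Learning from Finitely Many Samples}

In practice, we only have noisy measurements $y_1, \dots, y_q$ of unknown training signals. Algorithm \ref{alg:recover} reconstructs a new signal by running the same test against these samples, for a finite set $F \subset G$ and a norm bound $R$.

\begin{algorithm}
  \begin{algorithmic}
    \Function{Recover}{$y$; $y_1, \dots, y_q$}
      \State \Return a minimizer $\hat x$, over $\|v\| \le R$, of
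      \[
        \|Av - y\| + \max_{T \in F} \min_{1 \le i \le q} \|ATv - y_i\|.
      \]
    \EndFunction
  \end{algorithmic}
  \caption{Recovery from $y$, given training measurements $y_i$.}
  \label{alg:recover}
\end{algorithm}

\paragraph{False Candidates}

To see how the test can fail, suppose that there are a matrix $E$ and signs $c_T = \pm 1$ with
\begin{equation}
  \rank(TE - c_T I) \le k \qquad \text{for all } T \in G.
  \label{eq:false}
\end{equation}
For $w \in \ker A$, the vector $v = Ew$ satisfies $ATv = A(TE - c_T I)w$. It therefore passes the test whenever $X$ contains the ranges of the matrices in \eqref{eq:false}, and then even $n-1$ measurements may be too few.

If $E$ and all $T$ are orthogonal, \eqref{eq:false} forces $|\tr(TE)| \ge n - 2k$. On the other hand, Schur orthogonality bounds the mean of $|\tr(TE)|^2$ by $\mu n$. The construction is thus limited to $n \le 2k + \sqrt{\mu n}$. We will see that this limit is attained and that no other construction does substantially better.

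\section{Comparison with Equivariant Imaging}
\label{sec:compare}

Equivariant imaging trains a network $\Phi$ so that $A\Phi(y) \approx y$ and $\Phi(AT\Phi(y)) \approx T\Phi(y)$, which treats the products $AT$ as additional sensing matrices. Our results relate to this method and its theory as follows.

\begin{itemize}
  \item For $J$ independent generic matrices, $m > k + n/J$ measurements suffice \cite{TCD22,TCD23}. That result does not apply to the matrices $AT$, because they all share the same $mn$ parameters.

  \item Non-cyclic groups are handled in \cite{TCD23} by passing to a cyclic subgroup, which can increase the multiplicities considerably. The two-dimensional cyclic shifts of a $\sqrt n \times \sqrt n$ image have $\mu = 1$, but each cyclic subgroup has $\mu \ge \sqrt n$. The resulting bound exceeds $2k + \sqrt n$, whereas \eqref{eq:main} gives $2k + O(\sqrt k)$ at every resolution. For compact cyclic groups themselves, \eqref{eq:conjecture} remains the better bound.

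  \item Non-compact transformations such as scalings are also used in applications \cite{XWDC26,SJAT26}, but lie outside the conjecture. We cover them whenever they act as an exact matrix group. For example, the group of positive diagonal matrices, which models invariance under channel gains, has $\mu = 1$ and no non-trivial compact subgroup.

  \item Like \cite{TCD23}, we study what the data determine. Algorithm \ref{alg:recover} is non-convex, and we make no claim about its running time or about the training of $\Phi$.
\end{itemize}

\section{Main Results}
\label{sec:main}

In the following, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and ``almost every'' refers to Lebesgue measure. For integers $\mu \ge 1$ and $d \ge 0$, we write
\[
  k_d := \mu (4^d - 2^d)/2.
\]
We begin with the counterexample, which is built from a bent function \cite{Rot76}.

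\begin{proposition}
\label{prop:counter}
Let $\mu, d \ge 1$ be integers, $n = \mu 4^d$, $k = k_d$, and let $X$ be the set of $k$-sparse vectors in $\R^n$. There is a group of $4^d$ diagonal sign matrices with multiplicity ratio $\mu$ such that, for $k \le m < n$, almost no $A \in \R^{m \times n}$ identifies $X$. Indeed, for almost every $A$ there is a second invariant cone $X' \ne X$ of dimension $k$ with $AX' = AX$.
\end{proposition}

\begin{proof}
Index the coordinates by $\mu$ copies of each pair $(a,b) \in \mathbb{F}_2^d \times \mathbb{F}_2^d$. For $s, t \in \mathbb{F}_2^d$, let
\[
  T_{s,t} = \diag\left((-1)^{s \cdot a + t \cdot b}\right), \qquad E = \diag\left((-1)^{a \cdot b}\right).
\]
The matrices $T_{s,t}$ form a group in which every character occurs $\mu$ times. Summing first over $a$, we find $\tr(T_{s,t}E) = \mu 2^d c$ with $c = (-1)^{s \cdot t}$. Hence exactly $(n - \mu 2^d)/2 = k$ diagonal entries of $T_{s,t}E$ differ from $c$, which gives \eqref{eq:false}.

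For almost every $A$, any $k$ columns are independent. Then a non-zero $w \in \ker A$ is not $k$-sparse, and neither is $v = Ew$. However, $AT_{s,t}v = A(T_{s,t}E - cI)w \in AX$ for all $s,t$. We obtain $X'$ by adding to $X$ the lines spanned by the vectors $T_{s,t}v$.
\end{proof}

The choice $m = n-1$ satisfies \eqref{eq:conjecture} as soon as $\mu(2^d - 1) \ge 3$, so the conjecture is false. For $d = 1$ we have $k = \mu$, and the conjecture predicts that $3k+2$ measurements suffice, while all $4k$ are needed. Up to a change of basis, this group consists of the horizontal and vertical flips of an image with even side lengths.

The next theorem is our main result.

\begin{theorem}
\label{th:main}
Assume that
\begin{enumerate}[label=(A\arabic*)]
  \item \label{a:group} $G \subset GL_n(\R)$ is a group with multiplicity ratio at most $\mu$,
  \item \label{a:rows} $m > 2k + \sqrt{\mu m} + 1$,
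  \item \label{a:set} $X \subset \R^n$ is invariant and has dimension at most $k$.
\end{enumerate}
Then there is a finite set $F \subset G$, depending only on $G, \mu, k, m$, such that the following holds for almost every $A \in \R^{m \times n}$. For every $x \in X$, the only $v \in \R^n$ with
\[
  Av = Ax \qquad \text{and} \qquad ATv \in AX \text{ for all } T \in F
\]
is $v = x$. In particular, $A$ identifies $X$ and is injective on $X$, and no other invariant set of any dimension has the same measurements.
\end{theorem}

Since $\sqrt{\mu m} \le \mu + m/4$, Assumption \ref{a:rows} follows from
\[
  m > \tfrac43 (2k + \mu + 1).
\]
By Proposition \ref{prop:counter} with $d = 1$ and $k \to \infty$, the factor $4/3$ cannot be lowered.

For a finer statement, let $m^*(k,\mu)$ be the smallest $m$ such that almost every $A \in \R^{m \times n}$ identifies $X$, for all $n$, $G$ and $X$ that satisfy \ref{a:group} and \ref{a:set}.

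\begin{theorem}
\label{th:sharp}
For all integers $k \ge 0$ and $\mu \ge 1$,
\[
  2k + \max\left\{\mu, \sqrt{\mu k/2}\right\} < m^*(k,\mu) \le \left\lceil 2k + 1 + \mu + \sqrt{\mu(2k+1)} \right\rceil .
\]
Moreover, $m^*(k_d, \mu) \in \{\mu 4^d + 1, \, \mu 4^d + 2\}$ for all $d \ge 0$. The upper bounds follow from \ref{a:rows}, and the lower bounds hold already for finite abelian groups.
\end{theorem}

Finally, noise and finite training sets do not require any additional measurements.

\begin{theorem}
\label{th:samples}
Assume \ref{a:group} and \ref{a:rows}. There are a finite set $F \subset G$ and $\alpha > 0$, depending only on $G, \mu, k, m$, with the following property. Let $X_0$ lie in the ball of radius $R$ about the origin, with $\boxdim X_0 \le k$. For almost every $A$, there is a constant $C$ such that Algorithm \ref{alg:recover} satisfies
\[
  \|\hat x - x\| \le C \epsilon^\alpha
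\]
whenever $x, x_1, \dots, x_q \in X_0$, $\|y - Ax\| \le \epsilon$, $\|y_i - Ax_i\| \le \epsilon$ and
\begin{equation}
  \min_i \|Tx - x_i\| \le \epsilon \qquad \text{for all } T \in F.
  \label{eq:covered}
\end{equation}
Suppose further that the $x_i$ are i.i.d.\ with law $P$, that $x$ is independent of them, and that the law of $Tx$ is at most $K \cdot P$ for all $T \in F$. Then, for $k' > k$ and $0 < \epsilon \le 1$, condition \eqref{eq:covered} fails with probability at most $C' K \epsilon^{-k'}/q$, where $C'$ depends only on $X_0$, $k'$ and $|F|$.
\end{theorem}

If $P$ is invariant and $x \sim P$, we can take $K = 1$. The sample size is polynomial in the inverse accuracy, but the exponent $\alpha$ from our proof is very small and we do not claim that it is optimal.

\section{Proof of the Main Results}
\label{sec:proofs}

A false candidate $v$ comes with signals $x_T$ such that the vectors $Tv - x_T$ span a subspace of $\ker A$ of some dimension $r \ge 1$. Containing a given $r$-dimensional subspace in the kernel imposes $mr$ conditions on $A$. We therefore show that the subspaces that can occur form a family of dimension less than $mr$.

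Sections \ref{sec:unitary} and \ref{sec:general} prove the linearized form of this statement, first for unitary matrices and then for all groups. Section \ref{sec:covering} converts it into a bound on covering numbers, from which we derive Theorems \ref{th:main} and \ref{th:samples} in Section \ref{sec:recovery}. Theorem \ref{th:sharp} is proven in Section \ref{sec:sharp}.

The linearization consists of the following maps. For $1 \le r < n$, an $(n-r) \times n$ matrix $\pi$, an $n \times n$ matrix $T$ and a vector $f$ of length $r$, let
\begin{equation}
  L_{T,f}(u, \Theta) := \pi T u - \Theta f.
  \label{eq:L}
\end{equation}
Here $u$ has length $n$ and $\Theta$ is an $(n-r) \times r$ matrix. They describe a perturbation of the candidate and of the subspace, respectively. We identify the pairs $(u,\Theta)$ with vectors of length $N := n + (n-r)r$, real or complex.

\subsection{A Rank Inequality for Unitary Matrices}
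\label{sec:unitary}

Let $U_j$ be finitely many matrices that are unitary for some inner product on $\C^n$, and let $\omega_j > 0$ be weights with sum one. We assume that, in the associated Frobenius norm,
\begin{equation}
  \Big\| \sum_j \omega_j a_j U_j \Big\|_F^2 \le \mu \sum_j \omega_j |a_j|^2 \qquad \text{for all } a_j \in \C.
  \label{eq:design}
\end{equation}

\begin{lemma}
\label{lemma:unitary}
Assume \eqref{eq:design}. Let $\pi$ be surjective, let $f_j \in \C^r$ span a space of dimension $r'$, and put $\mathcal N = \{(0,\Theta) : \Theta f_j = 0 \text{ for all } j\}$. Then there are $\lambda_j \ge 0$ with $\sum_j \lambda_j = 1 + r'$ such that every subspace $V \subset \C^N$ satisfies
\[
  \dim(V \cap \mathcal N) + \sum_j \lambda_j \dim L_{U_j,f_j} V \ge \dim V - r - \sqrt{\mu r \dim V}.
\]
\end{lemma}

\begin{proof}
Write $\sum_j \omega_j f_j f_j^* = BB^*$ with an injective $B \in \C^{r \times r'}$. Then $f_j = Bg_j$ with $\sum_j \omega_j g_j g_j^* = I_{r'}$. We set $\lambda_j = \omega_j(1 + \|g_j\|^2)$, so that $\sum_j \lambda_j = 1 + r'$.

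The map $(u,\Theta) \mapsto (u, \Theta B)$ has kernel $\mathcal N$. It sends $V$ to a space $V'$ of dimension $D = \dim V - \dim(V \cap \mathcal N)$, and $L_{U_j,f_j}V = L_j V'$ for
\[
  L_j(u,\Xi) := \pi U_j u - \Xi g_j.
\]
Choose the inner product on $\C^{n-r}$ for which $\pi\pi^* = I$. Then $\pi^*\pi = I - P$, where $P$ is an orthogonal projection of rank $r$. With the norm $(\|u\|^2 + \|\Xi\|_F^2)^{1/2}$ on pairs, we have $\|L_j\|^2 \le 1 + \|g_j\|^2$.

Let $\Pi$ be the orthogonal projection onto $V'$, with blocks $\Pi_{11}, \Pi_{12}, \Pi_{21}, \Pi_{22}$ corresponding to $u$ and $\Xi$. Since the rank of a matrix is at least its stable rank,
\begin{equation}
  \sum_j \lambda_j \dim L_j V' \ge \sum_j \omega_j \|L_j \Pi\|_F^2 = \tr\Big(\Pi \sum_j \omega_j L_j^* L_j\Big).
  \label{eq:stable-rank}
\end{equation}
By the normalization of the $g_j$,
\[
  \sum_j \omega_j L_j^* L_j = \begin{pmatrix} I - Q & -M^* \\ -M & I \end{pmatrix},
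\]
where $Q = \sum_j \omega_j U_j^* P U_j$ and $Mu = \sum_j \omega_j (\pi U_j u) g_j^*$. The matrix $Q$ is positive semi-definite with trace $r$. The $l$-th column of $Mu$ is $\pi (\sum_j \omega_j \overline{g_{j,l}} U_j) u$, and $\sum_j \omega_j |g_{j,l}|^2 = 1$. Hence \eqref{eq:design} gives $\|M\|_F^2 \le \mu r'$.

From $\Pi^2 = \Pi$ we obtain $\|\Pi_{21}\|_F^2 = \tr(\Pi_{11} - \Pi_{11}^2)$. This is at most $D/4$, because $\Pi_{11}$ has rank at most $D$ and eigenvalues in $[0,1]$. Thus the right hand side of \eqref{eq:stable-rank} is at least
\[
  D - \tr(\Pi_{11}Q) - 2\|M\|_F \|\Pi_{21}\|_F \ge D - r - \sqrt{\mu r' D}.
\]
The lemma follows from $r' \le r$ and $D \le \dim V$.
\end{proof}

Second moment arguments of this kind are classical. For diagonal sign matrices, the calculation after \eqref{eq:false} is the Norse bound on the covering radius of a code \cite{HKM78}, and related spectral estimates bound the rigidity of Hadamard matrices \cite{KR98}. For our purpose, it is essential that the weights $\lambda_j$ do not depend on $V$.

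\subsection{The Rank Inequality for General Groups}
\label{sec:general}

A general group need not contain any useful unitary matrices. However, rank conditions are algebraic, so that we can use Weyl's unitary trick and move to a compact subgroup of the Zariski closure $\bar G$ of $G$ in $GL_n(\C)$.

We use two standard facts \cite{Bor91}. First, $\bar G$ is a group with finitely many irreducible components, which are disjoint. Second, by Chevalley's theorem, a coordinate projection of a complex algebraic set is a finite Boolean combination of zero sets of polynomials. We denote the gap in \ref{a:rows} by
\[
  \kappa := m - 2k - \sqrt{\mu m} - 1 > 0.
\]

\begin{proposition}
\label{prop:rank}
Assume \ref{a:group} and \ref{a:rows}. There is a finite set $F \subset G$, containing $I$, with the following property. Let $1 \le r < n$, let $\pi \in \R^{(n-r) \times n}$ be surjective, let the vectors $f_T$, $T \in F$, span $\R^r$, and put $L_T = L_{T,f_T}$. Then there are $\beta, p_T \ge 0$ with
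\[
  \beta + k \sum_{T \in F} p_T \le mr - \frac{\kappa}{2}
\]
such that $\dim V \le \beta + \sum_{T \in F} p_T \dim L_T V$ for all subspaces $V \subset \R^N$.
\end{proposition}

\begin{proof}
\emph{Choice of $F$.} Let $\epsilon = \kappa/(2n+2)$, and let $\nu$ be the sample size from Lemma \ref{lemma:sampling} below, for accuracy $\epsilon$ and all $N \le n + n^2$. For $1 \le r < n$ and integers $0 \le t \le \nu n$, consider the following condition on complex matrices $S$, $\pi$ and $B_1, \dots, B_\nu \in \C^{N \times N}$:
\begin{equation}
  \text{there is } f \in \C^r \text{ with } \sum_{i=1}^\nu \rank(L_{S,f} B_i) \le t.
  \label{eq:constructible}
\end{equation}
By Chevalley's theorem, it is a Boolean combination of finitely many polynomial equations in $(S, \pi, B_1, \dots, B_\nu)$. Let $\Delta$ be the sum of the degrees of all these polynomials, over all $r$ and $t$.

For each component $\Gamma$ of $\bar G$, the set $G \cap \Gamma$ is Zariski dense in $\Gamma$. The polynomials of degree at most $\Delta$ form a finite-dimensional space. We can therefore choose a finite $F \subset G$, containing $I$, such that for each $\Gamma$ every such polynomial that vanishes on $F \cap \Gamma$ vanishes on $\Gamma$.

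\emph{Passing to unitary matrices.} Fix $r$, $\pi$ and $f_T$ as in the statement. Let $V_1, \dots, V_\nu \subset \R^N$ be arbitrary subspaces, written as ranges of real matrices $B_i$, and put
\[
  t = \max_{T \in F} \sum_{i} \dim L_T V_i.
\]
We also write $V_i$ for the complexifications, which does not change these dimensions. With $t$, $\pi$ and the $B_i$ fixed, let $Z$ be the set of $S \in \bar G$ that satisfy \eqref{eq:constructible}. Then $F \subset Z$.

For a component $\Gamma$, let $\phi(S)$ be the product of those polynomials in the description of \eqref{eq:constructible} that do not vanish identically on $\Gamma$. By irreducibility, $\phi$ does not vanish identically on $\Gamma$ either, and hence it is non-zero at some point of $F \cap \Gamma$. The truth value of \eqref{eq:constructible} is constant on $\{S \in \Gamma : \phi(S) \ne 0\}$, so this entire set lies in $Z$. It follows that $Z$ contains a Zariski open and dense subset $O$ of $\bar G$.

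By Lemma \ref{lemma:design} below, there are finitely many $U_j \in \bar G$ that satisfy \eqref{eq:design}. The open dense sets $U_j^{-1}O$ have a common point $S_0$. Thus there are $f_j \in \C^r$ with
\begin{equation}
  \sum_i \dim L_{U_j S_0, f_j} V_i \le t \qquad \text{for all } j.
  \label{eq:transferred}
\end{equation}
We apply Lemma \ref{lemma:unitary} with these $f_j$ to the images of the $V_i$ under the invertible map $(u,\Theta) \mapsto (S_0 u, \Theta)$, which fixes $\mathcal N$. With $\psi(D) := D - r - \sqrt{\mu r D}$, summing over $i$ and using \eqref{eq:transferred} gives
\[
  \sum_i \dim(V_i \cap \mathcal N) + (1 + r')t \ge \sum_i \psi(\dim V_i).
\]
Choose $r - r'$ elements $T \in F$ whose vectors $f_T$, together with the $f_j$, span $\C^r$. The corresponding maps $L_T$ have no common kernel on $\mathcal N$, so the first sum is at most $(r - r')t$. Therefore
\begin{equation}
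  (1 + r) \max_{T \in F} \sum_i \dim L_T V_i \ge \sum_i \psi(\dim V_i).
  \label{eq:sampled}
\end{equation}

\emph{Choice of the weights.} The function $\psi$ is convex, with $\psi(mr) = r(2k + \kappa) \ge (1+r)k + \kappa$. Its slope at $mr$ is $\theta = 1 - \frac12\sqrt{\mu/m}$, which lies in $(0,1)$ because $m > \mu$. Hence
\[
  \psi(D) \ge (1+r)k + \kappa + \theta(D - mr).
\]
Let $V$ be a random subspace with finitely many values, and apply \eqref{eq:sampled} to the subspaces $V_i$ provided by Lemma \ref{lemma:sampling}. Replacing averages by expectations costs at most $(r+2)\epsilon \le \kappa/2$, so that
\[
  \max_{T \in F} \E\big[(1+r)\dim L_T V - \theta \dim V\big] \ge (1+r)k + \frac{\kappa}{2} - \theta mr.
\]
The tuple $(\dim V, (\dim L_T V)_{T \in F})$ takes only finitely many values as $V$ ranges over all subspaces. By the minimax theorem for finite games, there is a probability vector $(\xi_T)_{T \in F}$ such that every subspace $V$ satisfies
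\[
  (1+r)\sum_T \xi_T \dim L_T V - \theta \dim V \ge (1+r)k + \frac{\kappa}{2} - \theta mr.
\]
This is the asserted inequality with $p_T = (1+r)\xi_T/\theta$ and $\beta = mr - ((1+r)k + \kappa/2)/\theta$. The choice $V = 0$ shows that $\beta \ge 0$, and $\beta + k\sum_T p_T = mr - \kappa/(2\theta) \le mr - \kappa/2$.
\end{proof}

\subsection{From Ranks to Covering Numbers}
\label{sec:covering}

A set of small box-counting dimension need not have tangent spaces, so we cannot apply Proposition \ref{prop:rank} by differentiation. We use entropy instead. Throughout this section, $L_1, \dots, L_J$ are linear maps on $\R^N$, and $\beta, p_j \ge 0$ satisfy
\begin{equation}
  \dim V \le \beta + \sum_j p_j \dim L_j V \qquad \text{for all subspaces } V \subset \R^N.
  \label{eq:subspace}
\end{equation}

All random variables take finitely many values. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. For a random vector $Z$ in a Euclidean space, let $\floor{Z}$ be its coordinate-wise integer part in a fixed orthonormal basis, and put $h(Z) = H(\floor{Z})$ and $h(Z \mid Y) = H(\floor{Z} \mid Y)$. We repeatedly use the following fact: If each value of $Y$ confines $Z$ to a set of bounded diameter, then $h(Z \mid Y)$ is bounded in terms of that diameter and the dimension.

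The next lemma is an entropy form of Maldague's regularized Brascamp--Lieb inequality \cite{Mal22}; see \cite{CC09} for the connection between such inequalities and entropy. We include a proof, which follows the critical subspace induction of \cite{BCCT10}.

\begin{lemma}
\label{lemma:BL}
Assume \eqref{eq:subspace}. There is a constant $C$ such that, for all $b \ge 1$ and all random vectors with $\|Z\| \le b$,
\[
  h(Z) \le \beta \log b + \sum_j p_j h(L_j Z) + C.
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N = 0$ being trivial. Condition \eqref{eq:subspace} consists of finitely many distinct inequalities in $(\beta,p)$, and so defines a polyhedron in $[0,\infty)^{J+1}$. Each of its points dominates a convex combination of vertices. As $\log b$ and all entropies are non-negative, we may assume that $(\beta,p)$ is a vertex.

Suppose first that \eqref{eq:subspace} is strict for all $V$ other than $0$ and $\R^N$. The inequality for $V = 0$ is $\beta \ge 0$. A vertex has $J+1$ independent active constraints, so at most one of its coordinates is non-zero. If all $p_j$ vanish, then $\beta \ge N$, and the claim follows from $h(Z) \le N \log b + C$. Otherwise $\beta = 0$ and exactly one $p_j$ is positive. Taking $V = \ker L_j$ and $V = \R^N$ shows that $L_j$ is injective and $p_j \ge 1$, and the claim follows from $h(Z) \le h(L_j Z) + C$.

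Now suppose that equality holds for some $V \ne 0, \R^N$. Write $Z = Z_1 + Z_2$ with $Z_1 \in V$ and $Z_2 \in V^\perp$, and let $P_j$ be the orthogonal projection onto $(L_j V)^\perp$. The restrictions of the $L_j$ to $V$ satisfy \eqref{eq:subspace}. For $V' \subset V^\perp$, we have
\[
  \dim L_j(V + V') = \dim L_j V + \dim P_j L_j V'.
\]
Subtracting the equality for $V$ from the inequality for $V + V'$, we see that the maps $P_j L_j$ on $V^\perp$ satisfy \eqref{eq:subspace} with $\beta = 0$. Put $Y = \floor{Z_2}$. The induction hypothesis, applied to $Z_2$ and to the conditional laws of $Z_1$ given $Y$, yields
\begin{align*}
  h(Z) & \le h(Z_2) + h(Z_1 \mid Y) + C \\
  & \le \beta \log b + \sum_j p_j \big( h(P_j L_j Z_2) + h(L_j Z_1 \mid Y) \big) + C.
\end{align*}
Let $Y_j = \floor{L_j Z}$ and $Y_j' = \floor{P_j L_j Z_2}$. Since $L_j Z_1 = L_j Z - L_j Z_2$, we have $h(L_j Z_1 \mid Y) \le H(Y_j \mid Y) + C$. Since $P_j L_j Z_2 = P_j L_j Z$, each of $Y$ and $Y_j$ determines $Y_j'$ up to boundedly many values. Thus
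\[
  H(Y_j') \le I(Y_j; Y) + H(Y_j' \mid Y) + H(Y_j' \mid Y_j) \le I(Y_j; Y) + C.
\]
The $j$-th bracket above is therefore at most $H(Y_j) + C = h(L_j Z) + C$.
\end{proof}

We now apply this inequality one digit at a time. This is a variant of the induction on scales used for multilinear Kakeya and nonlinear Brascamp--Lieb inequalities in \cite{Gut15,BBFL18}.

\begin{lemma}
\label{lemma:covering}
Assume \eqref{eq:subspace}. Let $X_0 \subset \R^n$ be bounded with $\boxdim X_0 \le k$, let $c \ge 1$ and let $D > \beta + k\sum_j p_j$. Then there are $\eta, C > 0$ such that the following holds for all $0 < \delta \le 1$. Consider any collection of tuples $(\zeta, x_1, \dots, x_J) \in \R^N \times X_0^J$ with $\|\zeta\| \le c$, any two of which satisfy
\begin{equation}
  \|L_j(\zeta - \zeta')\| \le \eta \|\zeta - \zeta'\| + c\|x_j - x_j'\| + c\delta \qquad \text{for all } j.
  \label{eq:almost-linear}
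\end{equation}
Then the vectors $\zeta$ can be covered by $C\delta^{-D}$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
Let $b \ge 2$ be an integer, chosen below, and $\eta = 1/b$. We write $C_0$ for constants that depend neither on $b$ nor on $\delta$. Let $\ell$ be the largest integer with $b^{-\ell} \ge \delta$, and define
\[
  Q_i = \floor{b^i \zeta}, \qquad Z_i = Q_{i+1} - bQ_i \in \{0, \dots, b-1\}^N, \qquad \varphi_j = \floor{x_j/\delta}.
\]
Note that $Q_{i+1}$ determines $Q_i$. Select one tuple for each of the $M$ values that $Q_\ell$ takes on the collection, and draw one of the selected tuples uniformly at random. By the chain rule and Lemma \ref{lemma:BL},
\begin{align}
  \log M & = H(Q_0) + \sum_{i<\ell} H(Z_i \mid Q_i) \notag \\
  & \le \ell\beta \log b + \sum_j p_j \sum_{i<\ell} h(L_j Z_i \mid Q_i) + C_0(\ell + 1).
  \label{eq:chain}
\end{align}

Let $i < \ell$, and consider two tuples with the same $Q_i$ and $\varphi_j$. Then $\|\zeta - \zeta'\| \le \sqrt N b^{-i}$ and $\|x_j - x_j'\| \le \sqrt n \delta$. As $\delta \le b^{-i-1}$, \eqref{eq:almost-linear} gives $b^{i+1}\|L_j(\zeta - \zeta')\| \le C_0$. Moreover, $Z_i - Z_i'$ differs from $b^{i+1}(\zeta - \zeta')$ by at most $\sqrt N$ in norm. Hence $(Q_i, \varphi_j)$ confines $L_j Z_i$ to a set of diameter $C_0$, and
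\[
  h(L_j Z_i \mid Q_i) \le I(\floor{L_j Z_i}; \varphi_j \mid Q_i) + C_0 \le I(Q_{i+1}; \varphi_j \mid Q_i) + C_0.
\]
By the chain rule, the mutual informations on the right sum over $i$ to at most $H(\varphi_j)$. For any fixed $k' > k$, we have $H(\varphi_j) \le k'\log(1/\delta) + C_0$. Inserting this and $\ell \le \log(1/\delta)/\log b$ into \eqref{eq:chain} yields
\[
  \log M \le \Big(\beta + k'\sum_j p_j + \frac{C_0}{\log b}\Big)\log(1/\delta) + C_0.
\]
Choose $k'$ close to $k$ and then $b$ large, so that the bracket is at most $D$. The vectors $\zeta$ lie in $M$ cubes of side $b^{-\ell} < b\delta$. Each cube is covered by a number of $\delta$-balls that depends only on $b$ and $N$.
\end{proof}

\subsection{Proof of the Recovery Results}
\label{sec:recovery}

Both recovery theorems follow from one stability estimate. The final Borel--Cantelli step in its proof is standard in embedding theory, see e.g.\ \cite{HK99}.

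\begin{proposition}
\label{prop:stable}
Assume \ref{a:group} and \ref{a:rows}, and let $F$ be the set from Proposition \ref{prop:rank}. There is $\alpha > 0$, depending only on $n$, $m$, $\kappa$ and $|F|$, with the following property. Let $R > 0$ and let $X_0$ be bounded with $\boxdim X_0 \le k$. For almost every $A$, there is $C$ such that
\[
  \max_{T \in F} \|Tv - x_T\| \le C \max_{T \in F} \|A(Tv - x_T)\|^\alpha
\]
for all $\|v\| \le R$ and all $x_T \in X_0$.
\end{proposition}

\begin{proof}
Put $J = |F|$ and fix an integer $\Lambda \ge 2$ with
\begin{equation}
  \Lambda\kappa/4 \ge 2n(J+1) + mn + 1.
  \label{eq:Lambda}
\end{equation}
We call a tuple $(v, (x_T)_{T \in F})$ as in the statement a \emph{configuration}. Let $W \in \R^{n \times J}$ be the matrix with columns $w_T = Tv - x_T$, and let $\sigma_1 \ge \dots \ge \sigma_n \ge 0$ be its singular values, padded with zeros if necessary.

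Fix $1 \le r < n$ and an integer $a \ge 1$. For $0 < \tau < 1$ put $\delta = \tau^\Lambda$, and let $\mathcal B_r(\tau)$ be the set of $A$ with $\|A\| \le a$ for which some configuration satisfies
\begin{equation}
  \sigma_r \ge \tau, \qquad \sigma_{r+1} \le \delta, \qquad \|AW\| \le \delta.
  \label{eq:bad}
\end{equation}
We first show that $\mathcal B_r(\tau)$ has outer measure at most $C\tau$ for all sufficiently small $\tau$. The constants $C$ below are uniform in $\tau$ and in the configurations.

\emph{Uniform constants.} Consider the pairs $(\pi,f)$, where $\pi \in \R^{(n-r) \times n}$ and $f \in \R^{r \times J}$ both have orthonormal rows. The columns $f_T$ of $f$ span $\R^r$. By Proposition \ref{prop:rank}, Lemma \ref{lemma:covering} applies to the maps $L_T = L_{T,f_T}$, with $D = mr - \kappa/4$ and $c = R + 4$. If its conclusion holds for one pair with constants $\eta$ and $C$, then it holds with $\eta/2$ and $C$ for every pair whose maps are within $\eta/2$ in operator norm. The set of pairs is compact, so we can use the same $\eta$ and $C$ for all of them.

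\emph{Local coordinates.} Partition the configurations that satisfy the first two conditions in \eqref{eq:bad} into at most $C\tau^{-2n(J+1)}$ classes of diameter at most $\tau^2$. Fix a class and a member with matrix $W^0$. Let the rows of $\rho \in \R^{r \times n}$ be the first $r$ left singular vectors of $W^0$, and let the rows of $\pi$ be the remaining ones. Then
\[
  \rho W^0 = \Sigma f, \qquad \|\pi W^0\| \le \delta \le \tau^2,
\]
where $f$ has orthonormal rows and $\Sigma$ is diagonal with entries in $[\tau, C]$.

For any member of the class, let $\bar W$ be a best rank $r$ approximation of $W$. Then $\|W - \bar W\| \le \delta$ and $\|\bar W - W^0\| \le C\tau^2$. For small $\tau$, all $r$ singular values of $\rho\bar W$ are at least $\tau/2$, while $\|\pi\bar W\| \le C\tau^2$. Since $\bar W$ has rank $r$, there is a matrix $\Theta$ with
\begin{equation}
  \pi\bar W = \Theta\rho\bar W, \qquad \|\Theta\| \le C\tau \le 1, \qquad \|\pi W - \Theta\rho W\| \le 2\delta.
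  \label{eq:graph}
\end{equation}
Put $\zeta = (v, \Theta\Sigma)$, which has norm at most $c$ for small $\tau$.

\emph{Covering one class.} Take two members of the class, mark the second by a prime, and write $\Delta v = v - v'$, and likewise for the other variables. By \eqref{eq:graph},
\[
  \pi(T\Delta v - \Delta x_T) = \Delta\Theta\,\rho w_T + \Theta'\rho(T\Delta v - \Delta x_T) + e_T, \qquad \|e_T\| \le 4\delta.
\]
Using $\rho w_T^0 = \Sigma f_T$, we rearrange this to
\[
  L_T \Delta\zeta = (\Delta\Theta\,\Sigma)\Sigma^{-1}\rho(w_T - w_T^0) + \Theta'\rho T\Delta v + (\pi - \Theta'\rho)\Delta x_T + e_T.
\]
Since $\|\Sigma^{-1}\| \le 1/\tau$ and $\|w_T - w_T^0\| \le C\tau^2$, it follows that
\[
  \|L_T\Delta\zeta\| \le C\tau\|\Delta\zeta\| + 2\|\Delta x_T\| + 4\delta.
\]
For small $\tau$, this implies \eqref{eq:almost-linear}. By Lemma \ref{lemma:covering}, the matrices $\Theta$ of the class are covered by $C\delta^{-mr+\kappa/4}$ balls of radius $\delta/\tau$.

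\emph{The measure of $\mathcal B_r(\tau)$.} Suppose that $\|A\| \le a$ and that a member of the class has $\|AW\| \le \delta$. Then $\|A\bar W\| \le C\delta$. From $\bar W = (\rho^\top + \pi^\top\Theta)\rho\bar W$, we obtain
\[
  \|A\rho^\top + A\pi^\top\Theta\| \le C\delta/\tau.
\]
The same bound holds, with a larger constant, if we replace $\Theta$ by the center of a covering ball that contains it. For a fixed center and fixed $A\pi^\top$, it confines $A\rho^\top \in \R^{m \times r}$ to a set of volume $C(\delta/\tau)^{mr}$. The map $A \mapsto (A\rho^\top, A\pi^\top)$ is an isometry. By Fubini's theorem and a sum over classes and centers, the outer measure of $\mathcal B_r(\tau)$ is at most
\[
  C\tau^{-2n(J+1)}\,\delta^{-mr+\kappa/4}\,(\delta/\tau)^{mr} \le C\tau,
\]
where the last step is \eqref{eq:Lambda}.

\emph{Conclusion.} Apply the Borel--Cantelli lemma along $\tau = 2^{-t}$, for all $r$ and $a$. For almost every $A$, we have $A \ne 0$ and there is $t_0 \ge 1$ such that no configuration satisfies \eqref{eq:bad} for any $r < n$ and any $\tau = 2^{-t}$ with integer $t \ge t_0$.

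Consider a configuration with $W \ne 0$, and let $\tau_1$ be the largest such $\tau$ with $\tau \le \sigma_1$. Since $\sigma_1$ is bounded over all configurations, $\sigma_1 \le C\tau_1$, where $C$ now depends on $A$. Put $\tau_{i+1} = \tau_i^\Lambda$, and let $r \le n$ be the largest index with $\sigma_r \ge \tau_r$. If $r < n$, the first two conditions in \eqref{eq:bad} hold for $\tau = \tau_r$. The third must then fail, so that $\|AW\| > \tau_{r+1} \ge \tau_n$. If $r = n$, then $\|AW\| \ge \|A\|\sigma_n \ge \|A\|\tau_n$. With $\alpha = \Lambda^{1-n}$, both cases give
\[
  \|W\| \le C\tau_1 = C\tau_n^\alpha \le C\|AW\|^\alpha.
\]
The claim follows by equivalence of norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $X$ as an increasing union of bounded sets $X_i$ with $\boxdim X_i \le k$. Almost every $A$ satisfies the conclusion of Proposition \ref{prop:stable} for $X_0 = X_i$ and $R = i$, simultaneously for all $i$. By invariance, $v = x$ satisfies the conditions of the theorem. Conversely, let $v$ satisfy them. Put $x_I = x$, and for the other $T \in F$ choose $x_T \in X$ with $ATv = Ax_T$. The proposition applies for large $i$, and its right hand side is zero. Hence $v = x$.

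Every $v \in \hat X$ satisfies the conditions for some $x \in X$, so $\hat X = X$. Every $v \in X$ with $Av = Ax$ satisfies them as well, so $A$ is injective on $X$. Finally, an invariant set $X'$ with $AX' = AX$ is contained in $\hat X = X$, and equals $X$ by injectivity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:samples}]
By \eqref{eq:covered}, the objective of Algorithm \ref{alg:recover} is at most $(2 + \|A\|)\epsilon$ at $v = x$, and therefore also at $\hat x$. Put $x_I = x$. For the other $T \in F$, let $x_T$ be a training signal whose measurement $y_i$ is closest to $AT\hat x$. Then $\|A(T\hat x - x_T)\| \le (3 + \|A\|)\epsilon$ for all $T \in F$, and Proposition \ref{prop:stable} gives the error bound.

For the last statement, cover $X_0$ by $M = O(\epsilon^{-k'})$ disjoint cubes of diameter at most $\epsilon$, with masses $P_1, \dots, P_M$ under $P$. The probability that $Tx$ lies in a cube without a training signal is at most $K\sum_l P_l(1 - P_l)^q \le KM/q$. A union bound over $F$ completes the proof.
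\end{proof}

\subsection{Sharpness of the Assumptions}
\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\emph{Upper bounds.} Put $a = 2k+1$ and $m_0 = a + \mu + \sqrt{\mu a}$. Then $(m_0 - a)^2 - \mu m_0 = \mu\sqrt{\mu a} > 0$. Since $m - \sqrt{\mu m}$ is increasing for $m \ge \mu$, every $m \ge m_0$ satisfies \ref{a:rows}. For $k = k_d$ and $m = \mu 4^d + 2$, Assumption \ref{a:rows} reads $\mu 2^d + 1 > \sqrt{\mu^2 4^d + 2\mu}$, which follows by squaring. Theorem \ref{th:main} gives both upper bounds.

\emph{Lower bounds.} Let $d \ge 0$ be the largest integer with $k_d \le k$. Start with the matrices $T_{s,t}$ and $E$ on $\R^{\mu 4^d}$ from the proof of Proposition \ref{prop:counter}, which are the identity if $d = 0$. Append $k - k_d$ planes. On each of them, let a separate cyclic group act by quarter turns, and extend $E$ by $\diag(1,-1)$. This gives a finite abelian group $G_1$ acting on $\R^M$, with
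\[
  M = \mu 4^d + 2(k - k_d) = 2k + \mu 2^d.
\]
On each new plane, $TE$ is a reflection, so both $TE - I$ and $TE + I$ have rank one there. Hence \eqref{eq:false} holds for $G_1$, with the signs $c_T = (-1)^{s \cdot t}$ determined by the first block.

Let $G = G_1 \times \{\pm 1\}$ act on $\R^M \times \R$. The characters of the first block have multiplicity $\mu$. All other characters are distinct from these and from each other, so the multiplicity ratio is $\mu$. The set
\[
  X = \bigcup_{S,T \in G_1} \big(S \range(TE - c_T I)\big) \times \{\pm 1\}
\]
is invariant and has dimension at most $k$. For $m \le M$, almost every $A \in \R^{m \times (M+1)}$ has a kernel vector of the form $(w,1)$. The vector $v = (Ew, 0)$ is not in $X$. However, each element of its orbit can be written as
\[
  (TEw, 0) = c_T(w,1) + \big((TE - c_T I)w, \, -c_T\big) \in \ker A + X,
\]
so $v \in \hat X$. Thus $m^*(k,\mu) > 2k + \mu 2^d$. For $k = k_d$, the right hand side is $\mu 4^d$. In general, $\mu 2^d \ge \mu$, and $k < k_{d+1} < 2\mu 4^d$ implies $\mu 2^d > \sqrt{\mu k/2}$.
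\end{proof}

\begin{remark}
For non-compact groups, $\mu$ cannot be replaced by the number of rows needed for the matrices $AT$ to have trivial common kernel. For the shears $T = I + e_1 b^\top$ with $b \perp e_1$, one generic row achieves this. Nevertheless, for the invariant line $X = \R e_1$ we have $\ker A \subset \hat X$, so no $A$ with $m \le n-2$ rows identifies $X$. This group has $\mu = n$.
\end{remark}

\subsection{Technical Lemmas}

It remains to prove the two lemmas used in Proposition \ref{prop:rank}. The first relies on three facts about complex linear algebraic groups, which need not be connected \cite{Mos56,OV90}. Every such group is the semidirect product of its unipotent radical and a reductive subgroup. The unipotent radical acts trivially in every irreducible algebraic representation. Every reductive group has a Zariski dense compact subgroup.

\begin{lemma}
\label{lemma:design}
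Assume \ref{a:group}. There are an inner product on $\C^n$, finitely many unitary matrices $U_j \in \bar G$ and weights $\omega_j > 0$ with sum one that satisfy \eqref{eq:design}.
\end{lemma}

\begin{proof}
Let $\mathcal H \subset \bar G$ be a reductive complement of the unipotent radical, and let $\mathcal K \subset \mathcal H$ be a Zariski dense compact subgroup. A group and its Zariski closure have the same invariant subspaces and the same intertwining maps between subquotients. Moreover, $\bar G$ and $\mathcal H$ act by the same matrices on the direct sum of the irreducible factors of a maximal invariant chain. Hence such a chain for $G$ is also one for $\mathcal K$, with the same numbers $c_i$ and $s_i$.

Choose a $\mathcal K$-invariant inner product. In a suitable orthonormal basis, every $U \in \mathcal K$ is block diagonal, with $c_i$ identical blocks for the $i$-th irreducible representation. For a matrix $B$, let $B^{(i)}$ be the sum of its $c_i$ corresponding diagonal blocks. Schur orthogonality for the Haar probability measure and the Cauchy--Schwarz inequality give
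\[
  \int_{\mathcal K} |\tr(B^*U)|^2\,dU = \sum_i \frac{\|B^{(i)}\|_F^2}{s_i} \le \mu\|B\|_F^2.
\]
The Hermitian forms $B \mapsto |\tr(B^*U)|^2$, $U \in \mathcal K$, are a compact subset of a finite-dimensional space. By Carath\'eodory's theorem, their mean is a finite convex combination of them. Thus $\sum_j \omega_j|\tr(B^*U_j)|^2 \le \mu\|B\|_F^2$ for all $B$. For $B = \sum_j \omega_j a_j U_j$, we conclude that
\[
  \|B\|_F^2 = \sum_j \omega_j a_j \tr(B^*U_j) \le \Big(\sum_j \omega_j|a_j|^2\Big)^{1/2}\sqrt{\mu}\,\|B\|_F,
\]
which is \eqref{eq:design}.
\end{proof}

\begin{lemma}
\label{lemma:sampling}
For all $N_0$ and $\epsilon > 0$, there is an integer $\nu$ with the following property. For $N \le N_0$ and every random subspace $V \subset \R^N$ with finitely many values, there are subspaces $V_1, \dots, V_\nu$ such that
\[
  \Big|\frac1\nu \sum_{i=1}^\nu \dim LV_i - \E \dim LV\Big| \le \epsilon
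\]
for all linear maps $L$ on $\R^N$, including the identity.
\end{lemma}

\begin{proof}
Write $V$ as the range of a random matrix $B \in \R^{N \times N}$. For $1 \le l \le N$, the set $\{B : \rank(LB) \ge l\}$ is the positivity set of a polynomial of degree at most $2N$, namely the sum of the squared $l \times l$ minors of $LB$. The positivity sets of a finite-dimensional space of functions have VC dimension at most the dimension of that space \cite{Dud78}.

By the Vapnik--Chervonenkis theorem \cite{VC71}, there is therefore a $\nu$, depending only on $N_0$ and $\epsilon$, such that with positive probability the empirical frequencies of all these sets among $\nu$ independent copies of $B$ are within $\epsilon/N_0$ of their probabilities. Summing over $l$ proves the lemma.
\end{proof}

\end{document}
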